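# Rational spectrahedra with no well behaved rational description: examples and a characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible semidefinite system is *badly behaved* if, for some objective function with a finite optimal value, the dual has no solution with that value. Pataki characterized these systems by excluded matrices and normal forms. Over the reals the defect can always be removed, since another system in the same variables has the same feasible set and is well behaved.

We show that over the rationals it may be impossible to remove without adding variables. We give a rational system in four variables such that *every* rational system with the same feasible set, of any matrix order, is badly behaved. Four variables are the fewest possible. We then characterize, over any subfield of the reals, the feasible sets that have a well behaved description. The criterion involves the Galois conjugates of the affine hull. The first of Pataki's two conditions for good behavior can always be enforced without leaving the field, so the second is the only obstruction. Finally, we construct rational systems of order $4d+3$ for which every well behaved description in the same variables, with algebraic entries, has an entry of degree at least $2^d$.

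## 1. Introduction. Main results

Optimality in a semidefinite program (SDP) is normally certified by a solution of its dual. We write the two problems as

$$
\sup\Bigl\{c^Tx \;:\; \sum_{i=1}^m x_iA_i\preceq B\Bigr\},\qquad
\inf\bigl\{B\bullet Y \;:\; A_i\bullet Y=c_i\ (i=1,\dots,m),\ Y\succeq0\bigr\}.
$$

Here the $A_i$ and $B$ are real symmetric matrices of order $n$, the notation $Y\succeq 0$ means that $Y$ is positive semidefinite (psd), and $B\bullet Y=\operatorname{trace}(BY)$.

Such a certificate need not exist. Following Pataki [9, 10], we call a feasible system

$$
\sum_{i=1}^m x_iA_i\preceq B \tag{P}
$$

*well behaved* if, for every $c$ with a finite supremum, the dual has a feasible solution whose value is that supremum. Otherwise (P) is *badly behaved*.

Write $S(x)=B-\sum_i x_iA_i$. If $x$ is feasible, then $S(x)$ is called a *slack*. Our starting point is the following result.

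**Theorem A** (Pataki [10, Theorem 2]). *Let $Z$ be a maximum rank slack in (P), and let the columns of $N$ be a basis of the nullspace of $Z$. Then (P) is well behaved if and only if the following two conditions hold.*

**Good condition 1:** *Some positive definite $U$ satisfies $(N^TA_iN)\bullet U=0$ for all $i$.*

**Good condition 2:** *Every linear combination $V$ of the $A_i$ with $N^TVN=0$ satisfies $VN=0$.*

In [10] the matrix $Z$ is first brought to the form $I_r\oplus0$, so $N^TVN$ is the lower right block of $V$. If $Z$ is positive definite, both conditions are vacuous.

The normal forms of [10] suggest that bad behavior is only a flaw of the formulation. They split the variables into those of a strictly feasible subsystem and those that are always zero. If we keep the subsystem and set the other variables to zero by linear constraints, we get a well behaved system with the same feasible set. Facial reduction [1, 15] leads to the same conclusion.

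This repair uses real numbers, whereas the data of an SDP are usually rational. Can it be done over the rationals? We allow much more than the elementary reformulations of [10]: the system may be replaced by any other with the same feasible set.

**Definition 1.** A *description* of a nonempty set $F\subseteq\mathbb R^m$ is a system (P) in the variables $x_1,\dots,x_m$, with matrices of any order, whose feasible set is $F$. It is *over* a field $k\subseteq\mathbb R$ if all entries of the $A_i$ and $B$ lie in $k$. It is *rational* if it is over $\mathbb Q$.

Thus we may append any finite number of redundant linear, second order or semidefinite constraints, but we may not add variables.

An irrational $Z$ is not by itself an obstacle.

**Example 1.** The only solution of the well known system (see, e.g., [3])

$$
\begin{pmatrix}1&x_1\\x_1&2\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}x_1&2\\2&2x_1\end{pmatrix}\succeq0
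$$

is $x_1=\sqrt2$. At this point the nullspace of each block is spanned by $(\sqrt2,-1)^T$, and $N^TA_1N=\operatorname{diag}(2\sqrt2,-4)$. Both Good conditions hold, so this rational system is well behaved.

**Example 2.** We homogenize Example 1 and border its first matrix:

$$
\begin{pmatrix}1-x_3&x_1&x_2\\x_1&x_3&x_4\\x_2&x_4&2x_3\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}x_4&2x_3\\2x_3&2x_4\end{pmatrix}\succeq0. \tag{1.1}
$$

As before, $x_4=\sqrt2x_3$. Hence $(0,\sqrt2,-1)^T$ is in the nullspace of the first matrix, which gives $x_2=\sqrt2x_1$. The feasible set is the filled ellipse

$$
E=\{(s,\sqrt2s,t,\sqrt2t)\;:\;s^2\le t(1-t)\}.
$$

**Theorem 1.** *Every rational description of $E$ is badly behaved. In each of them the matrix $V=A_1-\sqrt2A_2$ violates Good condition 2.*

The reason is geometric. Replacing $\sqrt2$ by $-\sqrt2$ turns the plane of $E$ into a second plane, which touches $E$ at the origin. A rational system must be singular along both planes, and the curvature of $E$ at the origin restricts how this can happen.

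To state the general result, suppose that $F$ has a description over $k$, and let $H$ be its affine hull. As we show in Subsection 1.1, $H$ is affinely spanned by points $p_0,\dots,p_e$ with coordinates in a finite extension $K\subseteq\mathbb R$ of $k$.

**Definition 2.** For an embedding $\sigma:K\to\mathbb C$ that fixes $k$, let $H^\sigma\subseteq\mathbb C^m$ be the complex affine hull of $\sigma(p_0),\dots,\sigma(p_e)$. The spaces $H^\sigma$ are the *conjugates of $H$ over $k$*. We say that $F$ is *sharp at $H^\sigma$* if there is an affine function $h$ with real coefficients such that

$$
h=0\ \text{ on }H^\sigma,\qquad \operatorname{dist}(x,H^\sigma)\le h(x)\ \text{ for all }x\in F .
$$

**Theorem 2.** *Suppose that $F$ has a description over a field $k\subseteq\mathbb R$. The following are equivalent.*

1. *$F$ has a well behaved description over $k$.*
2. *$F$ has a description over $k$ that satisfies Good condition 2.*
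3. *$F$ is sharp at every conjugate of its affine hull over $k$.*

*If they hold, then any description of $F$ over $k$ can be made well behaved by appending $m-\dim F+1$ redundant blocks over $k$, each of order $[K:k]$.*

**Example 3.** Intersect $E$ with the halfspace $x_3\ge\delta$, where $0<\delta<1$ is rational. The function $x_4+\sqrt2x_3$ vanishes on the conjugate plane and is at least $2\sqrt2\delta$ on the truncated ellipse. Since that set is compact, a large multiple of this function proves sharpness. So removing an arbitrarily small cap from $E$ restores a well behaved rational description.

The other Good condition never causes such trouble.

**Theorem 3.** *If $F$ has a description over a field $k\subseteq\mathbb R$, then it has a description over $k$ that satisfies Good condition 1.*

Under Good condition 1 the matrix $NUN^T$ completes facial reduction in one step. In Sturm's terminology [14], every nonempty rational spectrahedron therefore has a rational description of singularity degree at most one.

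The next corollary shows that Theorem 1 uses the fewest possible variables, and that no fixed real number field avoids the problem.

**Corollary 1.** *Let $k\subseteq\mathbb R$ be a field.*

1. *Suppose that $F\subseteq\mathbb R^m$ has a description over $k$. If $F$ is a polyhedron or $\dim F\ge m-1$, then $F$ has a well behaved description over $k$. This covers all cases with $m\le3$.*
2. *All sets with a description over $k$ have a well behaved description over $k$ if and only if $k$ is real closed.*

Our last theorem is a lower bound on the numbers that a repair must use. Its second part applies even if we want a dual certificate for just one rational objective function.

**Theorem 4.** *Let $d\ge2$ and $\gamma=3^{1/2^d}$. There are two feasible systems, each with $2d+3$ variables, order $4d+3$, and entries in $\{0,\pm1,\pm3,\pm\frac13\}$, with the following properties.*

1. *The feasible set of the first is compact. The entries of any well behaved description of this set generate a field that contains $\gamma$. If they are all algebraic, then one of them has degree at least $2^d$ over $\mathbb Q$.*
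2. *One of the variables has maximum $\gamma$ over the feasible set of the second. Suppose that, for some description of this set, the dual of this maximization problem has a solution with value $\gamma$. Then the entries of the description generate a field that contains $\gamma^2$. If they are all algebraic, then one of them has degree at least $2^{d-1}$ over $\mathbb Q$.*

In all these results only the description is restricted. The dual solution may have arbitrary real entries.

Irrationality in SDPs has been studied before. Optimal solutions can have very large algebraic degree [8]. Scheiderer [13] found rational polynomials that are sums of squares over $\mathbb R$ but not over $\mathbb Q$. From his example Naldi and Sinn [7] obtained a strongly infeasible rational SDP with no rational infeasibility certificate. These results concern the solutions or certificates of one given system, while ours concern all systems with a given feasible set. For instance, the Gram matrices of the quartic in [13, Example 2.8] form a segment, which has a well behaved rational description by Corollary 1. Rationality can also increase the size of a psd factorization [2]. Jiang and Sturmfels [5] connected Pataki's theorem to algebraic geometry in a different way, by describing the Zariski closure of the set of linear maps with a nonclosed image. To our knowledge, the existence of well behaved descriptions over a subfield has not been considered before.

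We borrow two ideas from the literature on sums of squares. The first is that a rational matrix annihilates the conjugates of its null vectors; see [13] and [6, Section 3.2], and [4] for a related use of conjugates. The second is to round within a rational linear space of matrices [11].

Section 2 proves Theorem 1 directly, and then proves Theorem 2 through the implications

$$
\text{Good condition 2 over }k\ \Longrightarrow\ \text{sharpness}\ \Longrightarrow\ \text{a well behaved description over }k.
$$

The remaining implication is part of Theorem A. The rest of Section 2 proves Theorems 3 and 4 and Corollary 1. Section 3 gives a consequence for linear images of the semidefinite cone, and Section 4 discusses the scope of the results.

### 1.1 Notation and preliminaries

A *pencil* is a symmetric matrix whose entries are affine functions of $x$ with real coefficients. We also evaluate pencils at complex $x$. We write $X^*$ for the conjugate transpose of $X$, and $X^\sigma$ for the result of applying $\sigma$ to all entries or coefficients of $X$. The letter $C$ denotes positive constants that do not depend on $x$.

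Let $S$ describe $F$, let $Z=S(x_0)$ be a maximum rank slack, and let $N$ be as in Theorem A. Let $H$ be the affine hull of $F$, and let $\mathcal I$ be the space of real affine functions that vanish on $H$. Then

$$
H=\{x\in\mathbb R^m: S(x)N=0\},\qquad \ker Z=\bigcap_{x\in H}\ker S(x). \tag{1.2}
$$

Indeed, every slack annihilates $N$, since otherwise its average with $Z$ would have larger rank than $Z$. Conversely, if $S(x)N=0$, then $x_0+\epsilon(x-x_0)$ is feasible for small $\epsilon>0$, so $x\in H$.

Now suppose that $S$ is over $k$, and let $e=\dim F$. The existence of $e+1$ affinely independent feasible points is a first order statement with parameters in $k$. By Tarski's transfer principle, there are such points $p_0,\dots,p_e$ whose coordinates are real and algebraic over $k$. This provides the field $K$ of Definition 2. The collection of conjugates does not depend on the choice of $K$ or of the points spanning $H$, because any two choices can be compared in a common finite extension.

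By (1.2), $\ker Z$ is the common nullspace of $S(p_0),\dots,S(p_e)$. We can therefore choose $N$ with entries in $K$, and we always do so. Since $\sigma$ fixes $S$ and preserves ranks,

$$
H^\sigma=\{x\in\mathbb C^m: S(x)N^\sigma=0\},\qquad\text{hence}\qquad
\operatorname{dist}(x,H^\sigma)\le C\,\|S(x)N^\sigma\|. \tag{1.3}
$$

In particular, a point of $H$ with coordinates in $k$ lies in every conjugate.

A linear space of symmetric matrices is orthogonal to some positive definite matrix exactly when it contains no nonzero psd matrix. Thus Good condition 1 is equivalent to

$$
N^TVN\succeq0\ \Longrightarrow\ N^TVN=0\qquad\text{for all linear combinations }V\text{ of the }A_i. \tag{1.4}
$$

We will verify good behavior as follows.

**Lemma 1.** *Suppose that there are vectors $v_j\in\ker Z$ such that every function in $\mathcal I$ is a nonnegative combination of the functions $v_j^TS(x)v_j$. Then (P) is well behaved.*

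*Proof.* Let $V=\sum_i\lambda_iA_i$ satisfy $N^TVN\succeq0$. Put $x=x_0-\lambda$, so that $S(x)=Z+V$. Then $v_j^TS(x)v_j\ge0$ for all $j$. Hence every function in the linear space $\mathcal I$ is nonnegative at $x$, and so $x\in H$. By (1.2) we get $VN=0$. This proves both (1.4) and Good condition 2. ∎

## 2. Proofs and examples

### 2.1 The bad ellipse

*Proof of Theorem 1.* Take any rational description of $E$. We can choose $N$ over $\mathbb Q(\sqrt2)$. Let $N'$ be obtained from $N$ by replacing $\sqrt2$ with $-\sqrt2$.

The origin is feasible, so $BN=0$. As $B$ is rational, we also have $BN'=0$. For $0<\epsilon\le\frac12$, the points with $s=\pm\epsilon$ and $t=2\epsilon^2$ belong to $E$. At these points

$$
0\preceq N'^TS(x)N'=\mp\epsilon\,N'^T(A_1+\sqrt2A_2)N'-2\epsilon^2\,N'^T(A_3+\sqrt2A_4)N'.
$$

Divide by $\epsilon$ and let $\epsilon\to0$. Since both signs occur, we obtain

$$
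N'^T(A_1+\sqrt2A_2)N'=0.
$$

This is an identity in $\mathbb Q(\sqrt2)$, so we may conjugate it. The result is $N^TVN=0$ with $V=A_1-\sqrt2A_2$.

On the other hand, $x=(1,-\sqrt2,0,0)$ is not in the plane of $E$. By (1.2) we have $VN=-S(x)N\neq0$. So Good condition 2 fails. ∎

### 2.2 From Good condition 2 to sharpness

We now generalize this argument. For a description $S$ over $k$ and an embedding $\sigma$, define

$$
h_\sigma(x)=\operatorname{trace}\bigl((N^\sigma)^*S(x)N^\sigma\bigr). \tag{2.1}
$$

This affine function has real coefficients, is nonnegative on $F$, and vanishes on $H^\sigma$.

**Lemma 2.** *Let $S$ be a description over $k$, and let $\ell(x)=\beta-c^Tx$ be a function in $\mathcal I$ with coefficients in $K$. Assume one of the following:*

*(a) $S$ satisfies Good condition 2;*

*(b) the dual for the objective $c$ has a feasible solution with value $\beta$.*

*Then for every $\sigma$ we have $|\ell^\sigma(x)|\le C\,h_\sigma(x)$ on $F$.*

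*Proof.* We first show that $\ell$ is a real linear combination of the entries of $N^TS(x)N$.

In case (a), suppose that $N^TS(x)N=0$ for a real $x$. Good condition 2, applied to $V=S(x)-Z$, gives $S(x)N=0$, so $x\in H$. Thus the common zero set of these entries is the nonempty affine space $H$, and therefore they span $\mathcal I$.

In case (b), the dual solution $Y$ satisfies $\ell(x)=S(x)\bullet Y$ for all $x$. In particular $Z\bullet Y=0$, so $Y=NWN^T$ for some $W$. Hence $\ell(x)=W\bullet N^TS(x)N$.

Both $\ell$ and the entries of $N^TS(x)N$ have coefficients in $K$, so the combination can be taken over $K$. Applying $\sigma$, we find that $\ell^\sigma$ is a complex linear combination of the functions $u^TS(x)v$, where $u$ and $v$ are columns of $N^\sigma$. For $x\in F$ the matrix $S(x)$ is real and psd, so

$$
|u^TS(x)v|\le\|S(x)^{1/2}u\|\,\|S(x)^{1/2}v\|\le h_\sigma(x).
$$

The lemma follows. ∎

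*Proof of $(2)\Rightarrow(3)$ in Theorem 2.* Apply Lemma 2(a) to each entry of $S(x)N$. Together with (1.3), this gives $\operatorname{dist}(x,H^\sigma)\le C\,h_\sigma(x)$ on $F$. ∎

### 2.3 From sharpness to a well behaved description

We construct redundant constraints over $\mathbb R$ and then round them to $k$. These constraints are singular on all of $F$, so an arbitrary rounding could cut off feasible points. We round within a suitable linear space, where sharpness controls the error.

#### 2.3.1 A space of pencils

Let $D=[K:k]$, write $K=k(\theta)$, and put $\omega=(1,\theta,\dots,\theta^{D-1})^T$. The entries $\omega_1,\dots,\omega_D$ form a basis of $K$ over $k$. Let $\sigma_1,\dots,\sigma_D$ be the embeddings of $K$ into $\mathbb C$ that fix $k$, with $\sigma_1$ the inclusion. Set

$$
u_j=\omega^{\sigma_j},\qquad Q=(u_1,\dots,u_D).
$$

The Vandermonde matrix $Q$ is invertible. Let $j'$ be the index with $u_{j'}=\overline{u_j}$, and note that $1'=1$.

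If $\delta_1,\dots,\delta_D$ are real and $\delta_{j'}=\delta_j$ for all $j$, then

$$
[\delta_1,\dots,\delta_D]:=(Q^*)^{-1}\operatorname{diag}(\delta_1,\dots,\delta_D)\,Q^{-1} \tag{2.2}
$$

is a real symmetric matrix. Indeed, it is Hermitian. It is also unchanged by complex conjugation, which permutes the columns of $Q$ by $j\mapsto j'$.

Let $\mathcal V$ be the real vector space of pencils $T$ of order $D$ such that

$$
T(x)u_j=0\qquad\text{for all }x\in H^{\sigma_j}\text{ and }j=1,\dots,D.
$$

**Lemma 3.** *The pencils in $\mathcal V$ with coefficients in $k$ are dense in $\mathcal V$.*

*Proof.* The space $\mathcal V$ is defined by the equations $T(p_a^{\sigma_j})u_j=0$ for all $a$ and $j$. An entry of $T(p_a)\omega$ is a linear form over $K$ in the coefficients of $T$. Write it as $\sum_b\omega_bf_b(T)$, where the $f_b$ are linear forms over $k$. The same entry of $T(p_a^{\sigma_j})u_j$ is then $\sum_b\omega_b^{\sigma_j}f_b(T)$.

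Since $Q$ is invertible, these $D$ expressions vanish exactly when all $f_b(T)$ do. So $\mathcal V$ is defined by linear equations over $k$, and it has a basis over $k$. The rational combinations of this basis are dense. ∎

#### 2.3.2 Rounding

**Lemma 4.** *Suppose that $F$ is sharp at every conjugate, and let $\ell\in\mathcal I$. There are pencils $T\in\mathcal V$ over $k$ that are psd on $F$ and for which the function $\omega^TT(x)\omega\in\mathcal I$ is arbitrarily close to $\ell$.*

*Proof.* Let $h_j$ prove sharpness at $H^{\sigma_j}$. We can take $h_1=0$. We can also take $h_{j'}=h_j$, since $H^{\sigma_{j'}}$ is the complex conjugate of $H^{\sigma_j}$. In the notation (2.2), define the pencil

$$
T_\ell(x)=[\ell(x),h_2(x),\dots,h_D(x)].
$$

It belongs to $\mathcal V$, because $Q^{-1}u_j$ is the $j$th unit vector. It also satisfies $\omega^TT_\ell(x)\omega=\ell(x)$.

Fix a norm on $\mathcal V$, and let $R\in\mathcal V$. The affine function $u_i^*R(x)u_j$ vanishes on $H^{\sigma_j}$, and its gradient has norm at most $C\|R\|$, with $C$ independent of $R$. Therefore

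$$
|u_i^*R(x)u_j|\le C\|R\|\operatorname{dist}(x,H^{\sigma_j})\le C\|R\|\,h_j(x)\qquad(x\in F). \tag{2.3}
$$

For $x\in F$ we have $\ell(x)=h_1(x)=0$, so

$$
Q^*\bigl(T_\ell(x)+R(x)\bigr)Q=\operatorname{diag}\bigl(h_1(x),\dots,h_D(x)\bigr)+Q^*R(x)Q. \tag{2.4}
$$

Suppose that $DC\|R\|\le1$. By (2.3), the absolute values in column $j$ of $Q^*R(x)Q$ sum to at most $h_j(x)$. The Hermitian matrix (2.4) is then diagonally dominant with a nonnegative diagonal, hence psd. This holds at every $x\in F$, whether or not $F$ is bounded.

By Lemma 3 there are arbitrarily small $R\in\mathcal V$ for which $T=T_\ell+R$ is over $k$. These pencils have the required properties. ∎

*Proof of $(3)\Rightarrow(1)$ in Theorem 2.* Let $q=\dim\mathcal I=m-\dim F$. Choose the vertices $\ell_0,\dots,\ell_q$ of a simplex in $\mathcal I$ with $0$ in its interior. This property survives small perturbations of the vertices. So Lemma 4 gives pencils $T_0,\dots,T_q\in\mathcal V$ over $k$, psd on $F$, such that every function in $\mathcal I$ is a nonnegative combination of the $\omega^TT_j(x)\omega$.

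If $S$ is any description of $F$ over $k$, then so is $S\oplus T_0\oplus\dots\oplus T_q$. The vector that equals $\omega$ in the block of $T_j$ and is zero elsewhere lies in the nullspace of every slack. By Lemma 1, the new description is well behaved. This completes the proof of Theorem 2. ∎

### 2.4 Good condition 1 can always be enforced

Here we do not assume sharpness. For each column $v$ of $N$, we build a redundant block that reverses the sign of $v^TS(x)v$.

*Proof of Theorem 3.* Let $S$ be a description over $k$, and keep the notation of Subsection 2.3.1. Choose a rational symmetric matrix $\Lambda$ close to $[-1,1,\dots,1]$, and put $\Gamma=Q^*\Lambda Q$. We take $\Lambda$ so close that $\Gamma_{11}<0$, and that deleting the first row and column of $\Gamma$ leaves a matrix $\Gamma'\succeq\frac12I$.

Let $v\in K^n$ be a column of $N$. For $a=1,\dots,D$, let $W_a$ be the $n\times D$ matrix over $k$ with $W_a\omega=\omega_av$. Define a pencil over $k$ by

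$$
T_v(x)=\sum_{a,b=1}^D\Lambda_{ab}\,W_a^TS(x)W_b .
$$

Since $W_au_j=\omega_a^{\sigma_j}v^{\sigma_j}$, we have

$$
Q^*T_v(x)Q=\Gamma\circ G(x),\qquad G_{ij}(x)=(v^{\sigma_i})^*S(x)\,v^{\sigma_j}, \tag{2.5}
$$

where $\circ$ is the entrywise product.

For $x\in F$ the matrix $G(x)$ is psd, and its first row and column are zero. Hence $T_v(x)\omega=0$. Moreover, the Schur product theorem applied to $\Gamma'-\frac12I$ gives

$$
\Gamma\circ G(x)\succeq\tfrac12\operatorname{diag}\bigl(G_{11}(x),\dots,G_{DD}(x)\bigr)\succeq0. \tag{2.6}
$$

So the direct sum $\widetilde S$ of $S$ and all the $T_v$ is a description of $F$ over $k$.

We check (1.4) for $\widetilde S$. Let $\widetilde S(x_0)$ be a maximum rank slack. By (1.2), applied to both descriptions, the columns of $N$ span $\ker S(x_0)$. Every linear combination of the left hand side matrices has the form $\widetilde S(x)-\widetilde S(x_0)$ for some $x\in\mathbb R^m$. So we assume that the quadratic form of $\widetilde S(x)$ is nonnegative on $\ker\widetilde S(x_0)$, and show, block by block, that it vanishes there.

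The assumption gives $N^TS(x)N\succeq0$. For every column $v$ of $N$ it also gives

$$
0\le\omega^TT_v(x)\omega=\Gamma_{11}\,v^TS(x)v .
$$

As $\Gamma_{11}<0$, the psd matrix $N^TS(x)N$ has a zero diagonal. Thus

$$
N^TS(x)N=0, \tag{2.7}
$$

which settles the block $S$.

Next take a vector in $\ker T_v(x_0)$ and write it as $Q\xi$ with $\xi\in\mathbb C^D$. By (2.5) and (2.6), we have $G_{jj}(x_0)=0$ whenever $\xi_j\ne0$. For such $j$ the vector $v^{\sigma_j}$ is annihilated by $S(x_0)$, so it is a complex combination of the columns of $N$. By (2.7), $G_{ij}(x)=0$ whenever $\xi_i$ and $\xi_j$ are both nonzero. Now (2.5) gives $(Q\xi)^*T_v(x)(Q\xi)=0$, which settles the block $T_v$. ∎

### 2.5 Larger examples: a cone and two of its sections

Let $\gamma$ be a real number. A *seed* for $\gamma$ is a homogeneous system $M(z)\succeq0,\ L(z)\succeq0$ whose feasible set is a ray $\{t\alpha:t\ge0\}$, where $\alpha$ has coordinates in $\mathbb Q(\gamma)$ and

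$$
M(\alpha)=\begin{pmatrix}1&\gamma\\\gamma&\gamma^2\end{pmatrix}.
$$

Given a seed, we introduce variables $w$ and $y=(y_1,y_2)^T$ and consider

$$
\begin{pmatrix}w&y^T\\y&M(z)\end{pmatrix}\succeq0,\qquad L(z)\succeq0. \tag{2.8}
$$

In a feasible solution $z=t\alpha$, and $y$ is a multiple of $(1,\gamma)^T$. So the feasible set is

$$
F_{\rm cone}=\{(w,s,\gamma s,t\alpha): w,t\ge0,\ s^2\le wt\}.
$$

Substituting $w=1-M_{11}(z)$ in (2.8) gives a system in $(y,z)$. Substituting $y_1=1$ instead gives a system in $(w,y_2,z)$. Their feasible sets are

$$
F_{\rm ell}=\{(s,\gamma s,t\alpha): s^2\le t(1-t)\},\qquad
F_{\rm hyp}=\{(w,\gamma,t\alpha): t>0,\ wt\ge1\}.
$$

Example 2 is $F_{\rm ell}$ for the seed obtained by homogenizing Example 1.

**Proposition 1.** *Suppose that $\gamma$ is algebraic over a field $k\subseteq\mathbb R$, and $\gamma\notin k$.*

1. *For every description of $F_{\rm ell}$ over $k$, the objective $y_2-\gamma y_1$ has optimal value $0$, and no dual solution has value $0$.*
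2. *For every description of $F_{\rm cone}$ over $k$, the same objective has optimal value $0$, and the dual is infeasible.*
3. *Suppose also that $\gamma$ has a nonreal conjugate over $k$. For every description of $F_{\rm hyp}$ over $k$, the objective $y_2$ has optimal value $\gamma$, and no dual solution has value $\gamma$.*

*Proof.* Each objective is constant on the corresponding set, which gives the optimal values. We use $K=k(\gamma)$ and an embedding $\sigma$ with $\gamma^\sigma\ne\gamma$. In each case we assume that the dual solution exists and apply Lemma 2(b).

(1) The lemma gives $|\gamma^\sigma y_1-y_2|\le Ch_\sigma$ on $F_{\rm ell}$. The origin lies in $H^\sigma$, so $h_\sigma$ is linear. Add the inequalities at the two points $(\pm\epsilon,\pm\gamma\epsilon,2\epsilon^2\alpha)$. We get

$$
2|\gamma^\sigma-\gamma|\,\epsilon\le4C\epsilon^2\,h_\sigma(0,0,\alpha),
$$

which is false for small $\epsilon>0$.

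(2) Replacing $B$ by $0$ does not affect dual feasibility. It gives a description of the recession cone of $F_{\rm cone}$, which is $F_{\rm cone}$ itself. So we may assume $B=0$, and then every dual solution has value $0$. The function $h_\sigma$ vanishes at $(1,0,0,0)\in H^\sigma$. The argument in (1), with the points $(1,\pm\epsilon,\pm\gamma\epsilon,2\epsilon^2\alpha)$, gives the same contradiction.

(3) Choose $\sigma$ with $\gamma^\sigma\notin\mathbb R$. The lemma, applied to $\ell=\gamma-y_2$, gives

$$
0<|\gamma^\sigma-\gamma|\le Ch_\sigma\qquad\text{on }F_{\rm hyp}. \tag{2.9}
$$

Write $h_\sigma=\eta_0+\eta_1w+\eta_2y_2+g(z)$, where the $\eta_i$ are real and $g$ is linear. This function vanishes at $(w,\gamma^\sigma,0)\in H^\sigma$ for all $w$. Hence $\eta_1=0$ and $\eta_0+\eta_2\gamma^\sigma=0$. As $\gamma^\sigma$ is not real, $\eta_0=\eta_2=0$.

Therefore $h_\sigma(1/t,\gamma,t\alpha)=t\,g(\alpha)$, which tends to $0$ as $t\to0^+$. This contradicts (2.9). ∎

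For Theorem 4 we need a small seed for a number of large degree. We use repeated squaring, as in Khachiyan's classical example (see [12]).

**Example 4.** Let $\gamma=3^{1/2^d}$ and $z=(\tau,a_1,\dots,a_d,b_1,\dots,b_d)$. Write $a_0=3\tau$ and $b_0=\tau/3$, and set

$$
M(z)=\begin{pmatrix}b_d&\tau\\\tau&a_d\end{pmatrix},\qquad
L(z)=\bigoplus_{i=1}^d\left[\begin{pmatrix}a_{i-1}&a_i\\a_i&\tau\end{pmatrix}\oplus\begin{pmatrix}b_{i-1}&b_i\\b_i&\tau\end{pmatrix}\right].
$$

All variables are nonnegative in a feasible solution, and $\tau=0$ forces $z=0$. If $\tau=1$, then $a_i^2\le a_{i-1}$ and $b_i^2\le b_{i-1}$ give $a_d\le\gamma$ and $b_d\le1/\gamma$. Since $a_db_d\ge1$, equality holds throughout. Thus $a_i=1/b_i=3^{1/2^i}$ for all $i$, and this point is feasible. Taking $\alpha$ to be $\gamma$ times this point, we have a seed for $\gamma$.

**Lemma 5.** *If finitely many algebraic numbers generate a field that contains $3^{1/2^r}$, where $r\ge1$, then one of them has degree at least $2^r$ over $\mathbb Q$.*

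*Proof.* Let $\Omega$ be the splitting field of their minimal polynomials. It contains all roots of $X^{2^r}-3$, and hence a primitive $2^r$th root of unity $\zeta$. The prime $3$ is unramified in $\mathbb Q(\zeta)$, so $X^{2^r}-3$ is irreducible over $\mathbb Q(\zeta)$ by Eisenstein's criterion. Thus some automorphism of $\Omega$ fixes $\zeta$ and multiplies $3^{1/2^r}$ by $\zeta$. Its order is divisible by $2^r$.

This order is the least common multiple of the cycle lengths of the automorphism on the roots of the minimal polynomials. So some cycle has length divisible by $2^r$. That cycle consists of conjugates of one of the given numbers. ∎

*Proof of Theorem 4.* Take the systems for $F_{\rm ell}$ and $F_{\rm hyp}$ built from Example 4. They have the stated sizes and entries. Given a description of either set, let $k$ be the field generated by its entries.

If a description of $F_{\rm ell}$ is well behaved, then $\gamma\in k$ by Proposition 1(1).

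Suppose that a description of $F_{\rm hyp}$ has a dual solution with value $\gamma$ for the objective $y_2$. By Proposition 1(3), all conjugates of $\gamma$ over $k$ are real. The only real roots of $X^{2^d}-3$ are $\pm\gamma$, so the minimal polynomial of $\gamma$ over $k$ is $X-\gamma$ or $X^2-\gamma^2$. In both cases $\gamma^2\in k$.

The degree bounds follow from Lemma 5. ∎

### 2.6 Small sets and large fields

*Proof of Corollary 1.* (1) Let $S$ be a description over $k$. We verify sharpness at each $H^\sigma$, using the function $h_\sigma$ of (2.1). For a real psd matrix $X$,

$$
\operatorname{trace}\bigl((N^\sigma)^*XN^\sigma\bigr)=0\ \Longrightarrow\ XN^\sigma=0. \tag{2.10}
$$

Suppose that $F$ is a polyhedron, so it is generated by finitely many points and directions. Then all slacks are nonnegative combinations of a fixed finite set of psd matrices. By (2.10), there is a $C$ such that

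$$
\|XN^\sigma\|\le C\operatorname{trace}\bigl((N^\sigma)^*XN^\sigma\bigr)
$$

for each $X$ in this set. The inequality passes to nonnegative combinations, and sharpness follows from (1.3).

If $\dim F=m$, then $H^\sigma=\mathbb C^m$ and sharpness is trivial. If $\dim F=m-1$, let $H$ be the zero set of an affine function $\ell$ over $K$. Both $h_\sigma$ and $\ell^\sigma$ vanish on the hyperplane $H^\sigma$, so $h_\sigma=\kappa\ell^\sigma$ for some $\kappa\in\mathbb C$. If $\kappa\neq0$, then $|\ell^\sigma|=h_\sigma/|\kappa|$ on $F$. If $\kappa=0$, then (2.10) and (1.3) give $F\subseteq H^\sigma$. In both cases $F$ is sharp at $H^\sigma$.

When $m\le3$, either $\dim F\ge m-1$, or $\dim F\le1$ and $F$ is a polyhedron.

(2) If $k$ is real closed, then $K=k$. The only conjugate contains $F$, so Theorem 2 applies with $h=0$.

Otherwise some real $\gamma\notin k$ is algebraic over $k$. By Proposition 1(1), it suffices to find a seed for $\gamma$ over $k$. We use Hermite's classical quadratic forms.

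Let $f$ be the minimal polynomial of $\gamma$ over $k$, of degree $D\ge2$. Choose rationals $a<\gamma<b$ such that $[a,b]$ contains no other root of $f$, and put $g=(X-a)(b-X)$. Identify $z=(z_0,\dots,z_{D-1})$ with the linear functional on $\mathbb R[X]/(f)$ given by $z(X^i)=z_i$ for $i<D$. Define

$$
L(z)=\bigl(z(X^{i+j})\bigr)_{0\le i,j<D}\ \oplus\ \bigl(z(gX^{i+j})\bigr)_{0\le i,j<D},
$$

and let $M(z)$ be the leading $2\times2$ block of $L(z)$. These pencils are over $k$.

The constraint $L(z)\succeq0$ says that $z(\phi^2)\ge0$ and $z(g\phi^2)\ge0$ for all $\phi$. The algebra $\mathbb R[X]/(f)$ is a product of copies of $\mathbb R$ and $\mathbb C$. On a factor $\mathbb C$ every element is a square, so $z$ vanishes there. On a factor $\mathbb R$ that belongs to a root other than $\gamma$ we have $g<0$, so $z$ vanishes there too. Since $g(\gamma)>0$, the feasible $z$ are exactly the nonnegative multiples of evaluation at $\gamma$. This is a seed with $\alpha=(1,\gamma,\dots,\gamma^{D-1})$. ∎

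## 3. Can a rational map with a nonclosed image be repaired?

Pataki [10, Section 3] also uses his normal forms to decide whether the image of the psd cone $\mathcal S^n_+$ under a map

$$
\mathcal A^*(Y)=(A_1\bullet Y,\dots,A_m\bullet Y)
$$

is closed. If it is not, we may look for another map whose image is the closure. We call a map *rational* if its $A_i$ are rational. The next result shows that a rational map may have no rational replacement.

**Corollary 2.** *There is a closed convex cone in $\mathbb R^5$ that is*

1. *the closure of the image of $\mathcal S^5_+$ under a rational map;*
2. *the image of $\mathcal S^6_+$ under a map over $\mathbb Q(\sqrt2)$;*
3. *not the image of $\mathcal S^n_+$ under any rational map, for any $n$.*

*Proof.* Consider the cone over the ellipse of Example 2,

$$
F_{\rm cone}=\{(w,s,\sqrt2s,t,\sqrt2t): w,t\ge0,\ s^2\le wt\},
$$

with coordinates $(w,y_1,y_2,z_1,z_2)$. We show that its dual cone $F_{\rm cone}^*$ has the three properties.

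The closure of $\mathcal A^*(\mathcal S^n_+)$ is the dual cone of $\{x:\sum_ix_iA_i\succeq0\}$. So this closure equals $F_{\rm cone}^*$ exactly when $\sum_ix_i(-A_i)\preceq0$ describes $F_{\rm cone}$. Hence the rational system (2.8), which has order five for this seed, gives (1).

For (2), use the description

$$
\begin{pmatrix}w&y_1\\y_1&z_1\end{pmatrix}\succeq0,\qquad
\pm(y_2-\sqrt2y_1)\ge0,\qquad \pm(z_2-\sqrt2z_1)\ge0 .
$$

The corresponding image is the sum of a copy of $\mathcal S^2_+$ and a plane complementary to its span. This sum is closed.

For (3), take any rational map whose image has closure $F_{\rm cone}^*$. The vector $(0,\sqrt2,-1,0,0)$ belongs to $F_{\rm cone}^*$. By Proposition 1(2), it is not in the image. ∎

## 4. Discussion and conclusion

Over the reals, bad behavior is a property of a semidefinite system. Over a subfield that is not real closed, it can be forced by the feasible set. We end with four comments.

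- **Computation.** Remark 1 of [10] asks whether the certificates of good or bad behavior can be computed in polynomial time. One might settle for computing *any* well behaved description. Theorem 4 rules this out in the real number model, regardless of running time. On rational input, a machine with field operations, comparisons and finitely many built-in constants stays in one finitely generated field. Such a field contains $3^{1/2^d}$ for only finitely many $d$. In the Turing model the output can be exponentially long, if algebraic numbers are encoded by dense minimal polynomials. We make no claim about more compact encodings, such as nested radicals.

- **Auxiliary variables.** The restriction to the original variables is essential in Theorem 1. Add to (1.1) the equation $(x_1,x_2)=z-z'$, where $z,z'\in\mathbb R^2$ each satisfy the homogenized system of Example 1. The resulting rational system is well behaved by Lemma 1, and its feasible set projects onto $E$. Our results are also consistent with Ramana's exact dual [12], which keeps the data rational. They show that its effect cannot always be reproduced by rewriting the primal constraints rationally, in the same variables, and taking the ordinary dual.

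- **A fixed rational objective.** Theorem 4(2) cannot be strengthened to give a duality gap bounded away from zero over all rational descriptions. If $c$ is rational, we can append $c^Tx\le\beta$ for any rational $\beta$ above the optimal value, and the dual value becomes at most $\beta$.

- **Size.** The blocks added in Theorems 2 and 3 have order $[K:k]$, which can be exponential in the size of the given system. We do not know whether blocks of polynomial order always suffice.

## References

[1] J. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981).

[2] H. Fawzi, J. Gouveia and R. Z. Robinson, Rational and real positive semidefinite rank can be different, arXiv:1404.4864.

[3] D. Henrion, Optimization on linear matrix inequalities for polynomial systems control, arXiv:1309.3112.

[4] C. J. Hillar, Sums of squares over totally real fields are rational sums of squares, *Proc. Amer. Math. Soc.* 137 (2009).

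[5] Y. Jiang and B. Sturmfels, Bad projections of the PSD cone, arXiv:2006.09956.

[6] S. Laplagne, Facial reduction for exact polynomial sum of squares decompositions, arXiv:1810.04215.

[7] S. Naldi and R. Sinn, Conic programming: infeasibility certificates and projective geometry, arXiv:1810.11792.

[8] J. Nie, K. Ranestad and B. Sturmfels, The algebraic degree of semidefinite programming, *Math. Program.* 122 (2010).

[9] G. Pataki, Bad semidefinite programs: they all look the same, *SIAM J. Optim.* 27 (2017); arXiv:1112.1436.

[10] G. Pataki, Characterizing bad semidefinite programs: normal forms and short proofs, *SIAM Rev.* 61 (2019); arXiv:1709.02423.

[11] H. Peyrl and P. A. Parrilo, Computing sum of squares decompositions with rational coefficients, *Theoret. Comput. Sci.* 409 (2008).

[12] M. V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, *Math. Program.* 77 (1997).

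[13] C. Scheiderer, Sums of squares of polynomials with rational coefficients, *J. Eur. Math. Soc.* 18 (2016); arXiv:1209.2976.

[14] J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.* 10 (2000).

[15] L. Tunçel and H. Wolkowicz, Strong duality and minimal representations for cone optimization, *Comput. Optim. Appl.* 53 (2012).
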